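\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\vF}{\mathbf{F}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vlam}{{\bm{\lambda}}}
\newcommand{\vmu}{{\bm{\mu}}}
\newcommand{\vphi}{{\bm{\phi}}}
\newcommand{\vth}{{\bm{\theta}}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
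\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}

\title{An Elementary Proof of the Duality Bound for\\ Learning in Wireless Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Eisen, Zhang, Chamon, Lee, and Ribeiro that the dual value of a wireless resource allocation problem with an $\epsilon$-universal parametrization is within $O(\epsilon)$ of the unparametrized optimum. Earlier proofs rest on Lyapunov's convexity theorem for vector measures or on its extensions. Here that theorem is replaced by a variance computation: the channel is quantized and a coin selects one of two policies on each cell. One separating hyperplane in finite dimensions completes the argument. No strong duality theorem, perturbed problem, or sensitivity analysis is invoked, and the utility need not be monotone. Two examples settle how the original statement must be read.
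\end{abstract}

\section{Introduction}

A wireless system reacts to each fading state as it occurs, but it is judged by its averages. If the resources $\vp(\vh)$ spent in state $\vh$ produce the performance $\vf(\vp(\vh),\vh)$, the designer maximizes a concave utility $g_0(\vx)$ of a service level $\vx\leq\E[\vf(\vp(\vh),\vh)]$. This program is infinite dimensional and seldom convex. Eisen, Zhang, Chamon, Lee, and Ribeiro proposed to replace $\vp$ by a learning parametrization and to train it in the dual domain. Their main result \cite[Theorem~1]{eisen} compares the optimal value $P^*$ of the functional program with the dual value $D^*_\vphi$ of a parametrization that approximates every policy to within $\epsilon$. It asserts that
\begin{gather}
 P^*-\|\vlam^*\|_1L\epsilon\ \leq\ D^*_\vphi\ \leq\ P^*, \label{eq_main}\\
 \|\vlam^*\|_1\ \leq\ \frac{P^*-g_0(\vx_0)}{s}\ <\ \infty, \label{eq_norm}
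\end{gather}
where $L$ is a Lipschitz constant, $\vlam^*$ is an optimal multiplier, and $\vx_0$ is a service level that can be provided with slack $s$.

The hard part is the upper bound in \eqref{eq_main}, which expresses that the nonconvex functional program has no duality gap. Yu and Lui traced this phenomenon to time sharing between policies \cite{yu}. The proof in \cite{eisen} imports it from \cite{ribeiro}, where, as in \cite{luo,rajawat,chamon}, exact time sharing is deduced from Lyapunov's convexity theorem. That theorem is a substantial result in itself \cite{halmos,artstein}, and its standard short proof uses the Banach--Alaoglu and Krein--Milman theorems \cite{lindenstrauss}. Recent treatments reach wider classes of problems by using its infinite dimensional extensions \cite{kp1,kp2,rahimi}. Our first contribution removes this dependence:

\begin{itemize}
\item[(C1)] The time sharing needed for \eqref{eq_main} follows from tossing one coin per cell of a channel quantizer. The mean square error vanishes as the cells shrink because two independent fading states almost never coincide (Lemma~\ref{lemma_sharing}).
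\end{itemize}

\noindent The conclusion of Lemma~\ref{lemma_sharing} is a known weak form of Lyapunov's theorem, and rounding by independent choices is a classical device. It appears in Cassels' proof of the Shapley--Folkman--Starr estimate \cite{cassels} and in gap estimates for aggregative optimization \cite{bonnans}. Closely related arguments give approximate purification in games \cite{aumann} and approximate Lyapunov theorems in Banach spaces \cite{kadets}. That convexity up to closure suffices for strong duality is also known \cite{kp1}. What we add is a complete proof of \eqref{eq_main}--\eqref{eq_norm} built on these ideas, in which strict inequalities absorb the rounding error at no extra cost.

The lower bound in \eqref{eq_main} is approached in \cite{eisen} by tightening the constraints, applying strong duality a second time, and appealing to a sensitivity inequality. Tightened problems also underlie the bounds in \cite{paternain,chamon}. We retain only the pointwise comparison of dual functions found in \cite{eisen}, and evaluate it at the parametrized multiplier as in \cite{paternain,elenter}:

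\begin{itemize}
\item[(C2)] The bounds \eqref{eq_main}--\eqref{eq_norm} follow from (C1), one separating hyperplane, and weak duality. The monotonicity assumption of \cite{eisen} is not needed (Theorem~\ref{theorem_main} and Appendix~\ref{app_proof}).
\end{itemize}

\noindent Some care with the statement is required. The theorem in \cite{eisen} does not define $\vlam^*$. The only dual problem it names is the parametrized one, whereas its proof uses the multiplier of the unparametrized one. Its Slater assumption covers both problems but displays a single point. Finally, the freedom to switch between policies according to the fading state is left implicit.

\begin{itemize}
\item[(C3)] We prove \eqref{eq_main}--\eqref{eq_norm} exactly as displayed for the parametrized multiplier and a Slater point common to both problems. For the other multiplier, or for other Slater points, we show that one of the inequalities can fail and prove the remaining ones. We also show that the upper bound can fail if switching is not allowed (Theorem~\ref{theorem_main} and Section~\ref{sec_examples}).
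\end{itemize}

\section{Resource Allocation over Fading Channels}\label{sec_problem}

Consider a random fading state $\vh\in\cH\subseteq\R^n_+$, a set $\cP$ of measurable policies $\vp:\cH\to\R^m$, and a performance function $\vf:\R^m\times\R^n\to\R^u$ such that $\vf(\vp(\vh),\vh)$ is integrable for each $\vp\in\cP$. Abbreviate the average performance of a policy as
\begin{equation}
 \vF(\vp):=\E\big[\vf(\vp(\vh),\vh)\big].
\end{equation}
Given concave utilities $g_0:\R^u\to\R$ and $\vg:\R^u\to\R^r$ and a convex set $\cX\subseteq\R^u$, the design problem is
\begin{equation}\label{eq_problem}
\begin{aligned}
 P^*:=\sup_{\vp\in\cP,\ \vx\in\cX}\ & g_0(\vx)\\
 \text{s.t.}\quad & \vx\leq\vF(\vp),\quad \vg(\vx)\geq\zero.
\end{aligned}
\end{equation}
Vector inequalities, strict or not, hold in every component. As in \cite{eisen}, the value $P^*$ is finite, but we do not need it to be attained. No convexity is required of $\vf$ or $\cP$.

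\subsection{Learning parametrizations}

A parametrization is a family of functions $\vphi(\cdot,\vth)$ indexed by $\vth\in\R^q$. Let $\Theta$ be the set of parameters for which $\vphi(\cdot,\vth)\in\cP$, and write
\begin{equation}
 \cP_\vphi:=\{\vphi(\cdot,\vth):\vth\in\Theta\}\subseteq\cP .
\end{equation}
The \emph{parametrized problem} is \eqref{eq_problem} with $\cP_\vphi$ in place of $\cP$. Its richness is measured as in \cite{eisen}.

\begin{definition}\label{def_universal}
The parametrization $\vphi$ is $\epsilon$-universal if each $\vp\in\cP$ admits a $\vth\in\Theta$ with $\E\|\vp(\vh)-\vphi(\vh,\vth)\|_\infty\leq\epsilon$.
\end{definition}

\section{Lagrangian Duality}\label{sec_dual}

The two problems share a Lagrangian. For multipliers $\vlam\in\R^u_+$ and $\vmu\in\R^r_+$ it is
\begin{equation}
 \cL(\vp,\vx,\vlam,\vmu):=g_0(\vx)+\vlam^T\big(\vF(\vp)-\vx\big)+\vmu^T\vg(\vx).
\end{equation}
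Their dual functions, which may equal $+\infty$, differ only in the policies that are available:
\begin{align}
 D(\vlam,\vmu)&:=\sup_{\vp\in\cP,\ \vx\in\cX}\cL(\vp,\vx,\vlam,\vmu),\\
 D_\vphi(\vlam,\vmu)&:=\sup_{\vp\in\cP_\vphi,\ \vx\in\cX}\cL(\vp,\vx,\vlam,\vmu).
\end{align}
The dual values $D^*$ and $D^*_\vphi$ are their infima over $\vlam,\vmu\geq\zero$. Since $\cL\geq g_0(\vx)$ at every feasible pair, we have the weak duality relation
\begin{equation}\label{eq_weak}
 D(\vlam,\vmu)\geq P^*\quad\text{for all }\vlam,\vmu\geq\zero .
\end{equation}

\subsection{Suboptimality of the parametrized dual}

We compare $D^*_\vphi$ with $P^*$ under the following hypotheses.

\begin{assumption}\label{as_nonatomic}
The distribution of $\vh$ is nonatomic. In particular, every single fading state has probability zero.
\end{assumption}

\begin{assumption}\label{as_slater}
Problem \eqref{eq_problem} and the parametrized problem each have a strictly feasible pair, that is, a feasible pair with $\vF(\vp)>\vx$ and $\vg(\vx)>\zero$. We fix any such pair $(\vp_0,\vx_0)$ for \eqref{eq_problem} and a slack $s>0$ with
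\begin{equation}
 \vF(\vp_0)-\vx_0\geq s\one .
\end{equation}
\end{assumption}

\begin{assumption}\label{as_switch}
The set $\cP$ is decomposable: if $\vp_1,\vp_2\in\cP$ and $\cE\subseteq\cH$ is measurable, the policy equal to $\vp_1$ on $\cE$ and to $\vp_2$ elsewhere belongs to $\cP$.
\end{assumption}

\begin{assumption}\label{as_lipschitz}
There is a constant $L\geq0$ such that all $\vp_1,\vp_2\in\cP$ satisfy
\begin{multline}
 \E\|\vf(\vp_1(\vh),\vh)-\vf(\vp_2(\vh),\vh)\|_\infty\\
 \leq L\,\E\|\vp_1(\vh)-\vp_2(\vh)\|_\infty .
\end{multline}
\end{assumption}

Assumptions~\ref{as_nonatomic}, \ref{as_slater}, and \ref{as_lipschitz} are those with the same numbers in \cite{eisen}. The third assumption there, that $g_0$ is nondecreasing, is dropped. Our Assumption~\ref{as_switch} holds whenever $\cP$ is described by restrictions on the value $\vp(\vh)$ in each state, as in the examples of \cite{eisen}. It enters \cite{eisen} tacitly through the theorem quoted from \cite{ribeiro}, it is explicit in \cite{kp1,kp2}, and it cannot be omitted (Example~\ref{example_switch}).

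\begin{theorem}\label{theorem_main}
Let $\vphi$ be $\epsilon$-universal, let Assumptions~\ref{as_nonatomic}--\ref{as_lipschitz} hold, and put
\begin{equation}
 \Lambda:=\frac{P^*-g_0(\vx_0)}{s}<\infty .
\end{equation}
Then $D^*=P^*$ and both dual values are attained. For any minimizer $(\vlam^*,\vmu^*)$ of $D_\vphi$ and any minimizer $(\vlam^\circ,\vmu^\circ)$ of $D$:
\begin{itemize}
\item[(a)] $P^*-\|\vlam^*\|_1L\epsilon\leq D^*_\vphi\leq P^*$.
\item[(b)] $\|\vlam^\circ\|_1\leq\Lambda$. If $\vp_0\in\cP_\vphi$, then also $\|\vlam^*\|_1\leq\Lambda$.
\item[(c)] If $\vp_0\in\cP_\vphi$ or $L\epsilon\leq s$, then $P^*-\Lambda L\epsilon\leq D^*_\vphi$.
\end{itemize}
\end{theorem}

\begin{proof}
See Appendix~\ref{app_proof}.
\end{proof}

A strictly feasible pair of the parametrized problem is strictly feasible for \eqref{eq_problem}, so Assumption~\ref{as_slater} always allows the choice $\vp_0\in\cP_\vphi$. With that choice, (a) and (b) give \eqref{eq_main} and \eqref{eq_norm}. Part (c) is the estimate obtained by substituting \eqref{eq_norm} into \eqref{eq_main}. It holds for an arbitrary Slater point once $L\epsilon\leq s$, so the constant in the $O(\epsilon)$ loss can be taken independent of the parametrization.

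\begin{remark}
Bounds stated with the multiplier of a tightened problem, in the style of \cite{paternain,chamon}, follow as well. Tightening $\vx\leq\vF(\vp)$ by $L\epsilon\one$ gives the dual function $D(\vlam,\vmu)-\|\vlam\|_1L\epsilon$. If $(\vlam_\epsilon,\vmu_\epsilon)$ minimizes it, then \eqref{eq_weak} and inequality \eqref{eq_sandwich} of the proof yield $D^*_\vphi\geq P^*-\|\vlam_\epsilon\|_1L\epsilon$.
\end{remark}

\section{Necessity of the Conditions}\label{sec_examples}

In this section we show that the distinctions made in Theorem~\ref{theorem_main} are forced. In both examples $h$ is uniform on $[0,1]$, $g\equiv1$, and $L=1$. Both satisfy the four assumptions listed in \cite{eisen}, including monotonicity.

\begin{example}[Choice of multiplier and Slater point]\label{example_multiplier}
Let $\cP$ consist of all measurable functions with values in $[0,1]$. Take $f(p,h)=p$, $\cX=[0,1]$, and $g_0(x)=\min(x,c)$ with $1/2<c<1$, so that $P^*=c$. The parametrization $\phi\equiv1/2$ is $\epsilon$-universal for $\epsilon=1/2$, and it is strictly feasible with $x=0$. The dual functions are
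\begin{align*}
 D(\lambda,\mu)&=\mu+\lambda+c\max(1-\lambda,0),\\
 D_\phi(\lambda,\mu)&=\mu+\lambda/2+c\max(1-\lambda,0).
\end{align*}
Their minimizers are unique, with $\lambda^\circ=0$, $\lambda^*=1$, and $D^*_\phi=1/2$. Three conclusions follow.
\begin{itemize}
\item[(i)] The lower bound in \eqref{eq_main} is false with $\lambda^\circ$ in place of $\lambda^*$, as it would read $c\leq1/2$.
\item[(ii)] The Slater point $p_0\equiv1$, $x_0=0$, $s=1$ gives $\Lambda=c<\lambda^*$. Hence \eqref{eq_norm} can fail if $\vp_0\notin\cP_\vphi$.
\item[(iii)] The Slater point $p_0\equiv1$, $x_0=c$, $s=1-c$ gives $\Lambda=0$, so no choice of multiplier satisfies both \eqref{eq_main} and \eqref{eq_norm}. As $s$ can be any number in $(0,L\epsilon)$, the threshold in Theorem~\ref{theorem_main}(c) is sharp.
\end{itemize}
\end{example}

The step of \cite[Appendix~A]{eisen} that conflicts with (i) is its use of the sensitivity inequality \cite[Eq.~(5.57)]{boyd}. That inequality makes $P^*-\|\vlam^\circ\|_1L\epsilon$ an upper bound on the value of the tightened problem, but it is applied there as a lower bound.

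\begin{example}[Policies that cannot be switched]\label{example_switch}
Let $\cP=\cP_\phi$ consist of the two constant policies $0$ and $1$. Take $\vf(p,h)=[p;1-p]$, $\cX=\R^2$, and $g_0(\vx)=\min(x^1,x^2)$. Then $P^*=0$, and $\vx=-\one$ is strictly feasible with either policy. At $\vx=\one/2$ the Lagrangians of the two policies average to $1/2+\mu$. Thus $D^*_\phi\geq1/2>P^*$, and the upper bound in \eqref{eq_main} fails without Assumption~\ref{as_switch}.
\end{example}

\section{Conclusion}

We have proved the duality bound of \cite{eisen}, together with the strong duality on which it depends, from basic integration theory and finite dimensional separation. Nonconvexity is handled by one variance identity, and the only property of fading that it uses is that independent states are almost surely distinct. The cost of the parametrization then follows from weak duality, and it is governed by the multiplier of the parametrized problem.

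\appendices

\section{Proof of Theorem \ref{theorem_main}}\label{app_proof}

We first show that switching between two policies reproduces any weighted average of their performances to arbitrary accuracy.

\begin{lemma}\label{lemma_sharing}
Under Assumptions~\ref{as_nonatomic} and \ref{as_switch}, for all $\vp_1,\vp_2\in\cP$, $t\in[0,1]$, and $\delta>0$ there is a $\vp\in\cP$ with
\begin{equation}\label{eq_sharing}
 \|\vF(\vp)-t\vF(\vp_1)-(1-t)\vF(\vp_2)\|_2<\delta .
\end{equation}
\end{lemma}

\begin{proof}
For an integer $k\geq1$, the componentwise quantizer $Q_k(\vh):=\lfloor k\min(\vh,k\one)\rfloor$ splits $\cH$ into finitely many cells $\cE_j$. Put $\vw(\vh):=\vf(\vp_1(\vh),\vh)-\vf(\vp_2(\vh),\vh)$ and $\vw_j:=\E[\vw(\vh)\ind(\vh\in\cE_j)]$. Toss independent coins $\xi_j\in\{0,1\}$ with mean $t$, and let $\vp$ equal $\vp_1$ on the cells with $\xi_j=1$ and $\vp_2$ on the others. Every outcome gives a policy in $\cP$, for which the error vector in \eqref{eq_sharing} is $\ve=\sum_j(\xi_j-t)\vw_j$. If $\vh'$ is an independent copy of $\vh$, then
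\begin{align*}
 \E_\xi\|\ve\|_2^2&=t(1-t)\sum_j\|\vw_j\|_2^2\\
 &=t(1-t)\,\E\big[\vw(\vh)^T\vw(\vh')\,\ind\big(Q_k(\vh)=Q_k(\vh')\big)\big].
\end{align*}
By Assumption~\ref{as_nonatomic} we have $\vh\neq\vh'$ almost surely, and then the indicator is zero for all large $k$. The integrand is dominated by $\|\vw(\vh)\|_2\|\vw(\vh')\|_2$, which is integrable by independence. Hence $\E_\xi\|\ve\|_2^2\to0$ as $k\to\infty$, and for large $k$ some outcome has $\|\ve\|_2<\delta$.
\end{proof}

We now construct a multiplier. For $(\vp,\vx)\in\cP\times\cX$ write
\begin{equation}
 \vz(\vp,\vx):=\big[\,g_0(\vx)-P^*;\ \vF(\vp)-\vx;\ \vg(\vx)\,\big],
\end{equation}
and let $\cC\subseteq\R^{1+u+r}$ be the set of vectors $\vv$ with $\vv<\vz(\vp,\vx)$ for some such pair. The definition of $P^*$ gives $\zero\notin\cC$. To see that $\cC$ is convex, let $\vv_i<\vz(\vp_i,\vx_i)$ for $i=1,2$, and choose $\delta>0$ so that both inequalities remain strict when $\delta\one$ is added on the left. For $t\in[0,1]$, take $\vp$ from Lemma~\ref{lemma_sharing} and $\vx=t\vx_1+(1-t)\vx_2\in\cX$. By \eqref{eq_sharing} and the concavity of $g_0$ and $\vg$,
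\begin{align*}
 t\vv_1+(1-t)\vv_2&<t\vz(\vp_1,\vx_1)+(1-t)\vz(\vp_2,\vx_2)-\delta\one\\
 &\leq\vz(\vp,\vx).
\end{align*}

A nonempty convex subset of Euclidean space that omits the origin lies in a half space $\{\vv:\va^T\vv\leq0\}$ with $\va\neq\zero$ \cite[Sec.~2.5.1]{boyd}. Let $\va=[\alpha;\vlam;\vmu]$ be such a vector for $\cC$. We have $\va\geq\zero$, because any component of a point of $\cC$ can be decreased without leaving $\cC$. Letting $\vv$ increase to $\vz(\vp,\vx)$ gives
\begin{equation}\label{eq_separation}
 \va^T\vz(\vp,\vx)\leq0\quad\text{for all }(\vp,\vx)\in\cP\times\cX .
\end{equation}
If $\alpha$ were zero, the strictly feasible pair $(\vp_0,\vx_0)$ would violate \eqref{eq_separation}. We may therefore scale $\va$ so that $\alpha=1$, and \eqref{eq_separation} becomes $D(\vlam,\vmu)\leq P^*$. In view of \eqref{eq_weak}, $D^*=P^*$ and this value is attained.

Next we compare the dual functions. By Definition~\ref{def_universal} and Assumption~\ref{as_lipschitz}, each $\vp\in\cP$ has a $\vp'\in\cP_\vphi$ with $\|\vF(\vp)-\vF(\vp')\|_\infty\leq L\epsilon$. Since also $\cP_\vphi\subseteq\cP$, for all $\vlam,\vmu\geq\zero$ we have
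\begin{equation}\label{eq_sandwich}
 D(\vlam,\vmu)-\|\vlam\|_1L\epsilon\ \leq\ D_\vphi(\vlam,\vmu)\ \leq\ D(\vlam,\vmu).
\end{equation}
The right inequality gives $D^*_\vphi\leq P^*$. The function $D_\vphi$ is lower semicontinuous, being a supremum of affine functions. It tends to infinity with $\|\vlam\|_1+\|\vmu\|_1$, because so does the Lagrangian at a strictly feasible pair of the parametrized problem. It therefore has a minimizer. At any minimizer, the left inequality in \eqref{eq_sandwich} and \eqref{eq_weak} give $D^*_\vphi\geq P^*-\|\vlam^*\|_1L\epsilon$. This proves (a).

For the multiplier norms we use the usual Slater estimate
\begin{equation}\label{eq_slater}
 g_0(\vx_0)+s\|\vlam\|_1\leq\cL(\vp_0,\vx_0,\vlam,\vmu).
\end{equation}
At $(\vlam^\circ,\vmu^\circ)$ the right side is at most $D^*=P^*$. At $(\vlam^*,\vmu^*)$ it is at most $D^*_\vphi\leq P^*$ when $\vp_0\in\cP_\vphi$. This proves (b), and with it \eqref{eq_main}--\eqref{eq_norm}.

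Finally, (c) follows from (a) if $\|\vlam^*\|_1\leq\Lambda$. Otherwise $\vp_0\notin\cP_\vphi$ by (b), so the hypothesis of (c) gives $L\epsilon\leq s$. Then \eqref{eq_sandwich} and \eqref{eq_slater} yield
\begin{align*}
 D^*_\vphi&\geq g_0(\vx_0)+(s-L\epsilon)\|\vlam^*\|_1\\
 &\geq g_0(\vx_0)+(s-L\epsilon)\Lambda=P^*-\Lambda L\epsilon ,
\end{align*}
which completes the proof. \hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{eisen}
M.~Eisen, C.~Zhang, L.~F.~O. Chamon, D.~D. Lee, and A.~Ribeiro, ``Learning optimal resource allocations in wireless systems,'' \emph{IEEE Trans. Signal Process.}, vol.~67, no.~10, 2019, arXiv:1807.08088.

\bibitem{yu}
W.~Yu and R.~Lui, ``Dual methods for nonconvex spectrum optimization of multicarrier systems,'' \emph{IEEE Trans. Commun.}, vol.~54, no.~7, 2006.

\bibitem{ribeiro}
A.~Ribeiro, ``Optimal resource allocation in wireless communication and networking,'' \emph{EURASIP J. Wireless Commun. Netw.}, art.~272, 2012.

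\bibitem{luo}
Z.-Q. Luo and S.~Zhang, ``Dynamic spectrum management: Complexity and duality,'' \emph{IEEE J. Sel. Topics Signal Process.}, vol.~2, no.~1, 2008.

\bibitem{rajawat}
K.~Rajawat, N.~Gatsis, and G.~B. Giannakis, ``Cross-layer designs in coded wireless fading networks with multicast,'' arXiv:1003.5239, 2010.

\bibitem{chamon}
L.~F.~O. Chamon, S.~Paternain, M.~Calvo-Fullana, and A.~Ribeiro, ``Constrained learning with non-convex losses,'' \emph{IEEE Trans. Inf. Theory}, vol.~69, no.~3, 2023, arXiv:2103.05134.

\bibitem{halmos}
P.~R. Halmos, ``The range of a vector measure,'' \emph{Bull. Amer. Math. Soc.}, vol.~54, pp.~416--421, 1948.

\bibitem{artstein}
Z.~Artstein, ``Yet another proof of the Lyapunov convexity theorem,'' \emph{Proc. Amer. Math. Soc.}, vol.~108, pp.~89--91, 1990.

\bibitem{lindenstrauss}
J.~Lindenstrauss, ``A short proof of Liapounoff's convexity theorem,'' \emph{J. Math. Mech.}, vol.~15, pp.~971--972, 1966.

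\bibitem{kp1}
D.~Kalogerias and S.~Pougkakiotis, ``Strong duality in risk-constrained nonconvex functional programming,'' arXiv:2206.11948, 2022.

\bibitem{kp2}
D.~Kalogerias and S.~Pougkakiotis, ``Strong duality relations in nonconvex risk-constrained learning,'' arXiv:2312.01110, 2023.

\bibitem{rahimi}
H.~Rahimi, S.~Pougkakiotis, and D.~Kalogerias, ``Constrained learning with universally learnable concept classes,'' arXiv:2608.08414, 2026.

\bibitem{cassels}
J.~W.~S. Cassels, ``Measures of the non-convexity of sets and the Shapley--Folkman--Starr theorem,'' \emph{Math. Proc. Cambridge Philos. Soc.}, vol.~78, 1975.

\bibitem{bonnans}
J.~F. Bonnans, K.~Liu, N.~Oudjane, L.~Pfeiffer, and C.~Wan, ``Large-scale nonconvex optimization: Randomization, gap estimation, and numerical resolution,'' arXiv:2204.02366, 2022.

\bibitem{aumann}
R.~J. Aumann, Y.~Katznelson, R.~Radner, R.~W. Rosenthal, and B.~Weiss, ``Approximate purification of mixed strategies,'' \emph{Math. Oper. Res.}, vol.~8, no.~3, pp.~327--341, 1983.

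\bibitem{kadets}
V.~M. Kadets, ``Remark on the Lyapunov theorem on vector measures,'' \emph{Funct. Anal. Appl.}, vol.~25, 1991.

\bibitem{paternain}
S.~Paternain, L.~F.~O. Chamon, M.~Calvo-Fullana, and A.~Ribeiro, ``Constrained reinforcement learning has zero duality gap,'' in \emph{Proc. NeurIPS}, 2019, arXiv:1910.13393.

\bibitem{elenter}
J.~Elenter, L.~F.~O. Chamon, and A.~Ribeiro, ``Near-optimal solutions of constrained learning problems,'' in \emph{Proc. ICLR}, 2024, arXiv:2403.11844.

\bibitem{boyd}
S.~Boyd and L.~Vandenberghe, \emph{Convex Optimization}. Cambridge University Press, 2004.

\end{thebibliography}

\end{document}
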